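# Which max stable laws are identified by the Rényi entropies of maxima?

Claude

*Autonomous unpublished manuscript*

**Abstract:** For regular densities in the domain of attraction of a max stable law, the Rényi entropies of the normalized maxima are known to converge to those of the law. We study the reverse implication for arbitrary densities. Suppose that, on an interval of orders, the entropies converge to the finite entropies of a max stable law $G$. If $G$ is a Weibull law of shape $\alpha\ge(6+\sqrt6)/5$, then the scaling constants vary regularly with the extreme value index of $G$. Moreover, after a set that the maxima rarely visit is cut out of the line, the maxima converge to $G$ in total variation. For every other max stable law both conclusions can fail, even when the density is continuous and the entropies of all orders converge. If the maxima are also assumed to converge in distribution under the same scaling, then the entropies identify the limit type, with exactly one exception: maxima with a Gumbel limit can have the limiting entropies of the Weibull law of shape one.

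**Keywords:** Rényi entropy, Max stable laws, Max domain of attraction, Information content, Infinite divisibility.

**MSC 2020 classification:** 60G70, 94A17, 60E07

## 1. Introduction

For a random variable $X$ with density $f$, the entropy of order $\beta\in(0,\infty)$, $\beta\ne1$, introduced by Rényi (1961), is
$$H_\beta(f)=\frac1{1-\beta}\log\int f(x)^\beta\,dx .$$
The order $\beta=1$ is reserved for the Shannon entropy $H_1(f)=-\int f\log f$. We also write $H_\beta$ of a law or of a random variable. Taken together, these numbers describe the Laplace transform of the information content $-\log f(X)$.

In the central limit theorem, entropy both follows and detects convergence. The approach began with Linnik (1959). Barron (1986) proved that the Shannon entropy of standardized sums tends to the Gaussian value once it is finite. Conversely, since the Gaussian law maximizes entropy at given variance, convergence of this one number forces convergence in total variation.

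Let now $M_n$ be the maximum of $n$ independent variables with distribution function $F$ and density $f$. For $a_n>0$ and $b_n\in\mathbb R$, let $g_n$ be the density of $(M_n-b_n)/a_n$. Up to location and scale, the nondegenerate weak limits are the max stable laws
$$G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\},\qquad 1+\gamma x>0 .$$
The law $G_\gamma$ is of Fréchet type $\Phi_{1/\gamma}$ for $\gamma>0$, is the Gumbel law $\Lambda$ for $\gamma=0$, and is of Weibull type $\Psi_{-1/\gamma}$ for $\gamma<0$. We write $F\in\mathcal D(G_\gamma)$ when $G_\gamma$ is such a limit.

Convergence of $g_n$ under von Mises conditions was established by de Haan and Resnick (1982). Saeb (2014a) showed that $H_\beta(g_n)\to H_\beta(G_\gamma)$ for $\beta>1$, when $F\in\mathcal D(G_\gamma)$ and $f\in L^\beta$ is eventually positive and decreasing. Rates are the subject of Saeb (2014b, 2023). Ravi and Saeb (2014) treat Shannon entropy, Saeb (2018) treats Rényi divergence, and Johnson (2020) treats relative entropy in the Gumbel case. These works pass from hypotheses on the tail to conclusions on entropy. Baratpour, Ahmadi and Arghami (2008) characterize distributions by Rényi entropies of order statistics, but they use exact values and not limits.

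This article asks what the limits alone reveal. Our hypothesis is
$$H_\beta(g_n)=H_\beta(M_n)-\log a_n\longrightarrow H_\beta(G_\gamma)\in\mathbb R\quad\text{for all }\beta\text{ in some open interval }I\ne\emptyset. \tag{$R_\gamma$}$$
The density $f$ and the sequence $(a_n)$ are otherwise arbitrary.

One obstruction is immediate. Cutting the support of $f$ into intervals and moving them apart changes no $H_\beta(M_n)$, but it can destroy weak convergence. So the most one can hope for is attraction after gaps have been closed. For a Borel set $B$, the map
$$T_B(x)=\int_0^x\mathbf 1_B(y)\,dy$$
removes the complement of $B$ from the line and closes up what remains. We allow only sets with $\Pr(M_n\in B)\to1$.

Whether this is the only obstruction depends on $\gamma$. Put
$$\gamma_*=\frac1{\sqrt6}-1,\qquad \alpha_*=-\frac1{\gamma_*}=\frac{6+\sqrt6}5=1.6898\ldots$$
Theorems 3.1 and 3.2 show that **$(R_\gamma)$ forces attraction to $G_\gamma$ after closing gaps if and only if $\gamma_*\le\gamma<0$**, that is, for the Weibull laws with $\alpha\ge\alpha_*$. The same range is exactly where $(R_\gamma)$ forces $(a_n)$ to vary regularly with index $\gamma$. For example, all the entropies of the Gumbel law, or of any Fréchet law, arise as limits for a distribution in $\mathcal D(\Psi_2)$. Theorem 3.3 treats maxima that also converge weakly under the scaling $a_n$.

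Section 2 studies the limits of the information content. Passing to limits of rescalings is customary in Mercerian theorems (Bingham, Goldie and Teugels, 1987, Chapter 5), and we record oscillations by Young measures (Valadier, 1990). The main step is a nonlinear differential inequality for the limiting scale function. The threshold appears because $\theta/2+1/(12\theta)$, which comes from Stirling's series, is smallest at $\theta=1/\sqrt6$. Section 3 contains the main theorems. The standard results that we use are stated in Appendix A.

## 2. Limits of the information content

### 2.1. Limit measures

Throughout, $\theta=1+\gamma$, $\tilde\theta=1+\tilde\gamma$, and $E$ is a standard exponential variable. Put $x_\gamma(u)=\int_u^1r^{-\theta}dr$. Then $x_\gamma(E)$ has law $G_\gamma$, whose density at $x_\gamma(u)$ is $u^\theta e^{-u}$. The information content of $G_\gamma$ therefore has the law of
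$$Y_\theta=E-\theta\log E .$$
For $\beta>0$,
$$L_\theta(\beta):=\mathbb E\,e^{(1-\beta)Y_\theta}=\frac{\Gamma(1-\theta+\theta\beta)}{\beta^{\,1-\theta+\theta\beta}} \tag{2.1}$$
if $1-\theta+\theta\beta>0$, and $L_\theta(\beta)=\infty$ otherwise. With $m=\log L_\theta$ and $\psi$ the digamma function,
$$\begin{aligned}
m'(\beta)&=\theta\psi(1-\theta+\theta\beta)-\theta\log\beta-\theta-\frac{1-\theta}\beta,\\
m''(\beta)&=\theta^2\psi'(1-\theta+\theta\beta)-\frac\theta\beta+\frac{1-\theta}{\beta^2}.
\end{aligned}\tag{2.2}$$

For an absolutely continuous $F$, define
$$V(u)=F^{\leftarrow}(e^{-u}),\qquad q(u)=\frac{e^{-u}}{f(V(u))},\qquad \ell_n(u)=\log\frac{q(u/n)}{na_n}.$$
Then $0<q<\infty$ almost everywhere, and $M_n$ has the law of $V(E/n)$. The information content of $g_n$ has the law of $W_n=E+\ell_n(E)$, so
$$\int g_n^\beta\,dx=\mathbb E\,e^{(1-\beta)W_n}.$$
Since $V(E)$ has density $f$, for every Borel set $B$ and $0<u_1<u_2$,
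$$\int_{u_1}^{u_2}\mathbf 1_B(V(u))\,q(u)\,du=\mathrm{Leb}\big(B\cap\{f>0\}\cap(V(u_2),V(u_1))\big). \tag{2.3}$$

**Definition 2.1.** A *$\theta$-pair* $(\mu,c)$ consists of a measure $\mu(du,dw)$ on $(0,\infty)\times\mathbb R$, whose first marginal is Lebesgue measure, and a function $c:(0,\infty)\to\mathbb R$ with $c(1)=0$. We require that, for every $\lambda>0$, the variable $\lambda u+w-c(\lambda)$ has the law of $Y_\theta$ under the probability measure $\lambda e^{-\lambda u}\mu$.

A $\theta$-pair satisfies
$$\iint e^{-\beta\lambda u+(1-\beta)w}\,d\mu=\lambda^{-1}e^{(1-\beta)c(\lambda)}L_\theta(\beta),\qquad\lambda,\beta>0. \tag{2.4}$$

**Lemma 2.1.** *Assume $(R_\gamma)$. Every subsequence has a further subsequence along which, for some $\theta$-pair $(\mu,c)$, the law of $(E,\ell_n(E))$ tends weakly to $e^{-u}\mu$, and*
$$\Delta_n(\lambda):=\log\frac{\lfloor\lambda n\rfloor a_{\lfloor\lambda n\rfloor}}{na_n}\to c(\lambda)\qquad\text{for every }\lambda>0 .$$

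*Proof.* Fix $\beta_0\in I\setminus\{1\}$. Weight the laws of $W_n$ and $Y_\theta$ by $e^{(1-\beta_0)y}$ and normalize them. By Theorem A.1 the weighted laws converge weakly. Removing the weight gives vague convergence of the law of $W_n$ to that of $Y_\theta$. Both are probability measures, so $W_n\Rightarrow Y_\theta$.

In particular $\ell_n(E)=W_n-E$ is tight. Let $\mu_n$ be the image of Lebesgue measure under $u\mapsto(u,\ell_n(u))$, and pass to a subsequence with $e^{-u}\mu_n\Rightarrow e^{-u}\mu$. The first marginal of $\mu$ is Lebesgue measure.

Fix $\lambda$, and put $n'=\lfloor\lambda n\rfloor$ and $\lambda_n=n'/n$. The probability measures $\lambda_ne^{-\lambda_nu}\mu_n$ converge vaguely, hence weakly, to $\lambda e^{-\lambda u}\mu$. Under them, $\lambda_nu+w$ therefore converges in law. Also $\ell_{n'}(\lambda_nu)=\ell_n(u)-\Delta_n(\lambda)$, so $\lambda_nu+w-\Delta_n(\lambda)$ has the law of $W_{n'}$, which converges too. It follows that the shifts $\Delta_n(\lambda)$ have a finite limit $c(\lambda)$, and that $(\mu,c)$ is a $\theta$-pair. ∎

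**Lemma 2.2.** *Let $(\mu,c)$ be a $\theta$-pair with $c(\lambda)=\tilde\theta\log\lambda$. Under $e^{-u}\mu$, the variable $Z=w+\tilde\theta\log u$ is independent of $u$. Hence $Y_\theta\overset d=Y_{\tilde\theta}+Z$ with independent summands. If $\tilde\theta=\theta$, then $Z=0$ almost surely.*

*Proof.* For $r>0$, consider the image of $\mu$ under $(u,w)\mapsto(ru,w-\tilde\theta\log r)$. By (2.4), it has the same Laplace transform as $r^{-1}\mu$ on an open subset of the plane, where the transforms are finite. So the two measures are equal. The map preserves $Z$, and thus
$$\mu(u\le r,\ Z\in C)=r\,\mu(u\le1,\ Z\in C)$$
for all Borel sets $C$. This proves independence. If $\tilde\theta=\theta$, then $\mathbb Ee^{(1-\beta)Z}=1$ for $\beta$ near $1$, so $Z=0$. ∎

### 2.2. Weibull laws with $\alpha\ge\alpha_*$

In this subsection $0<\theta<1$, and $(\mu,c)$ is a $\theta$-pair. Formula (2.4) at $\beta=2$ shows that $c$ is real analytic. A dot denotes differentiation with respect to $\log\lambda$. Put
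$$c_j=\lambda^jc^{(j)}(\lambda),\qquad z=c_1,\qquad v=-c_2=z-\dot z,\qquad\varepsilon=z-\theta .$$
Our aim is to show that $\varepsilon\equiv0$ when $\theta\ge1/\sqrt6$.

We have $Y_\theta\ge y_*:=\theta-\theta\log\theta$. Using rational $\tau$ and then the continuity of $c$, we get, for $\mu$-almost every $(u,w)$,
$$\tau u+w-c(\tau)-y_*\ge0\qquad\text{for all }\tau>0. \tag{2.5}$$

Fix $\lambda$. In the next two lemmas, expectations refer to the probability measure proportional to $e^{-\beta\lambda u+(1-\beta)w}\mu$. Let
$$U=\lambda u>0,\qquad S=\lambda u+w-c(\lambda)-y_*\ge0 .$$
For small $s$ and $t$, and with $h=s/(\beta+t)$, formula (2.4) gives
$$\log\mathbb E\,e^{-sU-tS}=(1-\beta-t)\big[c(\lambda(1+h))-c(\lambda)\big]-\log(1+h)+m(\beta+t)-m(\beta)+ty_* .$$
Differentiating, we obtain the cumulants of $U$,
$$\kappa_j=\frac{(-1)^j(1-\beta)c_j+(j-1)!}{\beta^j}, \tag{2.6}$$
together with
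$$\mathbb ES=-m'(\beta)-y_*,\qquad \operatorname{Var}S=m''(\beta),\qquad\operatorname{Cov}(U,S)=\frac{1-z}{\beta^2}. \tag{2.7}$$
We test (2.5) first as $\beta\to0$ and then as $\beta\to\infty$.

**Lemma 2.3.** *For all $\lambda$ we have $0\le\varepsilon\le1-\theta$ and $|\dot\varepsilon|\le\varepsilon$. Consequently $\theta\le v\le2$.*

*Proof.* Let $\beta\downarrow0$. By (2.2), (2.6) and (2.7),
$$\mathbb E(\beta U)\to1-z,\quad\operatorname{Var}(\beta U)\to1-v,\quad\mathbb E(\beta S)\to1-\theta,\quad\operatorname{Var}(\beta S)\to1-\theta .$$
The first limit gives $z\le1$. For $R=\beta(S-U)$ we obtain
$$\mathbb ER\to\varepsilon,\qquad\operatorname{Var}R\to\varepsilon+\dot\varepsilon,\qquad\mathbb E(\beta UR)\to(1-z)\varepsilon-\dot\varepsilon .$$
In particular $\dot\varepsilon\ge-\varepsilon$. Inequality (2.5) reads
$$R+\frac\tau\lambda\,\beta U+\beta\big(c(\lambda)-c(\tau)\big)\ge0 .$$
Take the expectation of this inequality, and of its product with $\beta U$. Let $\beta\downarrow0$ and then $\tau\downarrow0$. This yields $\varepsilon\ge0$ and $\dot\varepsilon\le(1-z)\varepsilon\le\varepsilon$. Finally, $v=\theta+\varepsilon-\dot\varepsilon$ lies between $\theta$ and $\theta+2\varepsilon\le2$. ∎

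**Lemma 2.4.** *Put $p=\dot v/v$ and $\sigma=\theta/2+1/(12\theta)$. For all $\lambda$,*
$$\sigma v\ \ge\ \frac{z^2}2+\frac1{12}+\frac{p^2}{12}-\frac{zp}2+\frac{7p}{24}-\frac{\dot p}8 . \tag{2.8}$$

*Proof.* Let $D=U-z$. With $\tau=\lambda(1+h)$, inequality (2.5) gives, for small $h$,
$$S\ge c(\lambda(1+h))-c(\lambda)-hU=-hD-\frac{vh^2}2+\frac{c_3h^3}6+\frac{c_4h^4}{24}+O(|h|^5).$$
When $|D|$ is small, choose $h=-D/v+c_3D^2/(2v^3)$. We obtain
$$S\ge\frac{D^2}{2v}-\frac{c_3D^3}{6v^3}+\Big(\frac{c_4}{24v^4}+\frac{c_3^2}{8v^5}\Big)D^4-K|D|^5, \tag{2.9}$$
where $K$ depends on $\lambda$ but not on $\beta$. Since $S\ge0$, we can enlarge $K$ so that (2.9) holds for all values of $D$.

Let $\beta\to\infty$, and put $\delta=1-z$. By (2.6), $\mathbb ED=\delta/\beta$ and $\kappa_j=O(\beta^{1-j})$ for $j\ge2$. More precisely,
$$\mathbb ED^2=\frac v\beta+\frac{1-v+\delta^2}{\beta^2},\qquad
\mathbb ED^3=\frac{c_3+3v\delta}{\beta^2}+O(\beta^{-3}),\qquad
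\mathbb ED^4=\frac{3v^2}{\beta^2}+O(\beta^{-3}).$$
Also $\mathbb ED^6=O(\beta^{-3})$, so $\mathbb E|D|^5=O(\beta^{-5/2})$. On the other side, (2.2), (2.7) and Theorem A.5 give
$$\mathbb ES=\frac1{2\beta}+\frac{\sigma-1/2}{\beta^2}+O(\beta^{-3}).$$
Take expectations in (2.9). The terms of order $\beta^{-1}$ cancel. Those of order $\beta^{-2}$, multiplied by $v$, give
$$\sigma v\ge\frac{1+\delta^2}2-\frac{\delta c_3}{2v}+\frac{5c_3^2}{24v^2}+\frac{c_4}{8v}.$$
From $c_{j+1}=\dot c_j-jc_j$ we have $c_3=v(2-p)$ and $c_4=v(-p^2+5p-6-\dot p)$. Substitution gives (2.8). ∎

**Theorem 2.1.** *If $1/\sqrt6\le\theta<1$, then the only $\theta$-pair is given by $c(\lambda)=\theta\log\lambda$ and $w=-\theta\log u$ $\mu$-almost everywhere.*

*Proof.* Since $z\ge\theta\ge1/(6\theta)$,
$$\frac{z^2}2-\sigma z+\frac1{12}=\frac12(z-\theta)\Big(z-\frac1{6\theta}\Big)\ge\frac{\varepsilon^2}2 .$$
Inserting $v=z-\dot\varepsilon$ in (2.8), we get
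$$\frac{\dot p}8-\sigma\dot\varepsilon+\frac{zp}2-\frac{7p}{24}\ge\frac{\varepsilon^2}2+\frac{p^2}{12}. \tag{2.10}$$
Now $2z=v+\theta+\varepsilon+\dot\varepsilon$ and $vp=\dot v$. By Lemma 2.3, $(\varepsilon+\dot\varepsilon)^2\le2\varepsilon^2+2\varepsilon\dot\varepsilon$. Using $xy/4\le x^2/15+15y^2/64$, we find
$$\frac{zp}2=\frac{\dot v}4+\frac{\theta p}4+\frac{p(\varepsilon+\dot\varepsilon)}4\le\frac{\dot v}4+\frac{\theta p}4+\frac{p^2}{15}+\frac{15}{32}\big(\varepsilon^2+\varepsilon\dot\varepsilon\big).$$
Together with (2.10), this shows that the function
$$J=\frac p8-\sigma\varepsilon+\frac v4+\Big(\frac\theta4-\frac7{24}\Big)\log v+\frac{15}{64}\varepsilon^2$$
satisfies
$$\dot J\ge\frac{\varepsilon^2}{32}+\frac{p^2}{60}. \tag{2.11}$$

Regard all these functions as functions of $\log\lambda\in\mathbb R$. By Lemma 2.3, $J-p/8$ and $\log v$ are bounded. If the monotone function $J$ were unbounded, then $p=(\log v)^{\textstyle\cdot}$ would tend to $+\infty$ or $-\infty$ at one end of the line. This would contradict the boundedness of $\log v$. So $J$ has finite limits at both ends, and $\varepsilon^2$ is integrable by (2.11).

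Since $\dot\varepsilon$ is bounded, $\varepsilon\to0$ at both ends. Then $\dot\varepsilon\to0$ and $v\to\theta$, by Lemma 2.3. Hence $p$ has limits at both ends, and they vanish because $\log v$ is bounded. The two limits of $J$ are therefore equal, and (2.11) forces $\varepsilon\equiv0$. Thus $c(\lambda)=\theta\log\lambda$, and Lemma 2.2 completes the proof. ∎

### 2.3. The other max stable laws

Outside the range of Theorem 2.1, the law of $Y_\theta$ has some other $Y_{\tilde\theta}$ as a convolution factor. We prove this by the usual method for ratios of gamma functions, as in Grinshpan and Ismail (2006).

**Lemma 2.5.** *Suppose that one of the following holds:*

*(a) $\theta<\tilde\theta=1/\sqrt6$;*

*(b) $\theta\ge1$ and $\tilde\theta=1/2$;*

*(c) $\theta=0$ and $\tilde\theta=1$.*

*Then $Y_\theta\overset d=Y_{\tilde\theta}+Z$, where $Z$ is independent of $Y_{\tilde\theta}$, is infinitely divisible, and has an interval as its support.*

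*Proof.* By (2.2) and Theorem A.5, $(\log L_\theta)''(1+s)=\int_{\mathbb R}e^{-sx}k_\theta(x)\,dx$ for small $s$, where
$$k_\theta(x)=\frac{|x|}{e^{x/\theta}-1}\mathbf 1_{\{\theta x>0\}}+\big((1-\theta)x-\theta\big)e^{-x}\,\mathbf 1_{\{x>0\}} .$$
For $x<0$ we have $k_\theta(x)\ge0=k_{\tilde\theta}(x)$. We claim that $k_\theta(x)>k_{\tilde\theta}(x)$ for $x>0$.

Fix $x>0$. Then $k_\theta(x)$ is continuous in $\theta\in\mathbb R$ and strictly decreasing on $\theta\le0$. For $\theta>0$,
$$\partial_\theta k_\theta(x)=\omega(x/\theta)-(1+x)e^{-x},\qquad\frac1{\omega(y)}=\frac{2\cosh y-2}{y^2}=\sum_{j\ge0}\frac{2y^{2j}}{(2j+2)!}.$$
The series shows that $\omega$ is decreasing on $(0,\infty)$.

(a) Since $6^j\ge(j+1)(2j+1)$ for every $j\ge0$,
$$\frac{1+x}{\omega(\sqrt6\,x)}\ge\sum_{j\ge0}\frac{x^{2j}+x^{2j+1}}{(2j)!}>e^x .$$
Hence $\partial_\theta k_\theta(x)<0$ for $0<\theta\le1/\sqrt6$.

(b) We use $y/(1-e^{-y})>1+y/2$ for $y>0$. It gives
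$$\omega(x)=e^{-x}\Big(\frac x{1-e^{-x}}\Big)^2>(1+x)e^{-x},$$
so $k_\theta(x)$ increases on $\theta\ge1$. It also gives
$$k_1(x)-k_{1/2}(x)=\frac{e^{-x}}2\Big(\frac{2x}{1-e^{-2x}}-1-x\Big)>0 .$$

(c) Here
$$k_0(x)-k_1(x)=\frac{1-(1+x)e^{-x}}{e^x-1}>0 .$$

This proves the claim. Apply Theorem A.4 to $k=k_\theta-k_{\tilde\theta}$, with mean $\mathbb EY_\theta-\mathbb EY_{\tilde\theta}$. We obtain an infinitely divisible $Z$ with $\mathbb Ee^{(1-\beta)Z}=L_\theta(\beta)/L_{\tilde\theta}(\beta)$ near $\beta=1$, which is the factorization.

For each $d>0$, the law of $Z$ has a compound Poisson factor whose jump law has support $[d,\infty)$. The support of $Z$ is thus stable under addition of any positive number, so it is an interval. ∎

The factor $Z$ can be realized by fast oscillations of the density.

**Theorem 2.2.** *In each case of Lemma 2.5 there is a distribution function $F$, with a density that is continuous and positive on the half-line $\{F<1\}$, which has the following properties.*

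*(i) With $a_n=n^{\tilde\gamma}$, we have $H_\beta(g_n)\to H_\beta(G_\gamma)$ for every $\beta\in(0,\infty)$, infinite limits included.*

*(ii) There are constants $d_n\to\mathbb Ee^Z\in(0,\infty]$ such that $(M_n-V(1/n))/(n^{\tilde\gamma}d_n)\Rightarrow G_{\tilde\gamma}$.*

*(iii) As $u\downarrow0$, $q(u)=u^{-\tilde\theta+o(1)}$.*

*Proof.* The quantile function $Q:[0,1]\to[-\infty,\infty]$ of $Z$ is continuous, because the support of $Z$ is an interval. Put $\zeta(y)=Q(2\operatorname{dist}(y,\mathbb Z))$. This function has period one and has the law of $Z$ on each period.

Write $[x]_t=\max(-t,\min(x,t))$ and $t(u)=\sqrt{\log^+(1/u)}$. Define
$$q(u)=u^{-\tilde\theta}\exp\big([\zeta(1/u)]_{t(u)}\big),\qquad V(u)=\int_u^1q(r)\,dr .$$
The function $q$ is continuous and positive, and $V(\infty)=-\infty$ since $\tilde\theta\le1$. Let $F$ be the law of $V(E)$. Then $f(V(u))=e^{-u}/q(u)$, so the notation agrees with Section 2.1. The regularity of $f$ and property (iii) follow.

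Let $I_j=[n/(j+1),n/j]$ for $j\ge1$. If $h\ge0$ has period one, the substitution $y=n/u$ gives
$$\frac j{j+1}\int_0^1h\ \le\ \frac1{|I_j|}\int_{I_j}h(n/u)\,du\ \le\ \frac{j+1}j\int_0^1h . \tag{2.12}$$
The intervals $I_j$ that meet a fixed compact subset of $(0,\infty)$ have $j\to\infty$ and $|I_j|\to0$ uniformly as $n\to\infty$.

(i) By (2.12), $(E,\zeta(n/E))\Rightarrow(E,Z)$ with independent components. Since $t(E/n)\to\infty$,
$$W_n=E-\tilde\theta\log E+[\zeta(n/E)]_{t(E/n)}\Rightarrow Y_\theta .$$
Fix $\beta>0$ with $L_\theta(\beta)<\infty$, and put $h=e^{(1-\beta)\zeta}$. Then $\int_0^1h=L_\theta(\beta)/L_{\tilde\theta}(\beta)<\infty$. With $\phi(u)=e^{-\beta u}u^{\tilde\theta(\beta-1)}$,
$$\mathbb Ee^{(1-\beta)W_n}\le\int_0^\infty\phi(u)\,du+\int_0^n\phi(u)\,h(n/u)\,du .$$
The function $\phi^*(u)=e^{\beta u/2}\phi(u)$ is integrable. The endpoints of $I_j$ have ratio at most two, so $\sup_{I_j}\phi\le2^{|\beta-1|}\inf_{I_j}\phi^*$. By (2.12), $\mathbb Ee^{(1-\beta)W_n}$ is therefore bounded in $n$.

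The orders $\beta$ with $L_\theta(\beta)<\infty$ form an open interval containing $1$. Uniform integrability now gives $\mathbb Ee^{(1-\beta)W_n}\to L_\theta(\beta)$ on that interval, and also $\mathbb EW_n\to\mathbb EY_\theta$. Where $L_\theta(\beta)=\infty$, convergence follows from Fatou's lemma.

(ii) Put $d_n=\mathbb E\exp([Z]_{t(1/n)})$, so that $d_n\to\mathbb Ee^Z$. The periodic function $h_n=d_n^{-1}\exp([\zeta]_{t(1/n)})$ has mean one. Moreover, $t(r/n)-t(1/n)\to0$ locally uniformly in $r>0$. By (2.12), for every $u>0$,
$$\frac{V(u/n)-V(1/n)}{n^{\tilde\gamma}d_n}=(1+o(1))\int_u^1r^{-\tilde\theta}h_n(n/r)\,dr\longrightarrow x_{\tilde\gamma}(u).$$
Taking $u=E$ proves (ii). ∎

## 3. Identification of max stable laws by Rényi entropy

We begin with the range in which the entropies determine the limit law.

**Theorem 3.1.** *Let $\gamma_*\le\gamma<0$. Let $F$ be absolutely continuous, let $a_n>0$, and assume $(R_\gamma)$. Then $(a_n)$ varies regularly with index $\gamma$. Moreover, there is a Borel set $B$ with $\Pr(M_n\in B)\to1$ such that, with $b_n=F^\leftarrow(e^{-1/n})$,*
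$$\frac{T_B(M_n)-T_B(b_n)}{a_n}\longrightarrow G_\gamma\qquad\text{in total variation.}$$

*Proof.* By Lemma 2.1 and Theorem 2.1, all subsequential limits are the same. Hence $a_{\lfloor\lambda n\rfloor}/a_n\to\lambda^\gamma$ for every $\lambda>0$, and
$$\ell_n(E)+\theta\log E\to0\qquad\text{in probability.} \tag{3.1}$$
Put $q_0(u)=a_{\lceil1/u\rceil}/u$. By Theorem A.2, $q_0(u/n)/(na_n)\to u^{-\theta}$ locally uniformly on $(0,\infty)$. Define
$$B=\{x:\ 0<F(x)<1,\ \ 2f(x)\,q_0(-\log F(x))\ge F(x)\}.$$
Then $B\subset\{f>0\}$, and $V(u)\in B$ exactly when $q(u)\le2q_0(u)$. By (3.1), $q(E/n)/q_0(E/n)\to1$ in probability. So $\Pr(M_n\in B)\to1$.

Let $\rho_n(u)=\mathbf 1_B(V(u/n))\,e^{\ell_n(u)}$. On each compact subinterval of $(0,\infty)$, these functions are uniformly bounded and converge in measure to $u^{-\theta}$. They therefore converge in $L^1_{\rm loc}$. By (2.3),
$$y_n(u):=\frac{T_B(V(u/n))-T_B(b_n)}{a_n}=\int_u^1\rho_n(r)\,dr ,$$
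and so $y_n\to x_\gamma$ locally uniformly.

It remains to show that $y_n(E)\to x_\gamma(E)$ in total variation. This is a case of a known principle (Davydov, Lifshits and Smorodina, 1998), and we include the short argument. For a Borel set $C$, the map $T_C$ is $1$-Lipschitz. For $\phi\in C^1_c(0,\infty)$, a change of variables and an integration by parts give
$$\int\mathbf 1_C(y_n)\,\rho_n\,\phi\,du=\int T_C(y_n)\,\phi'\,du .$$
The same identity holds with $x_\gamma$ and $u^{-\theta}$ in place of $y_n$ and $\rho_n$. Thus
$$\sup_C\Big|\int\big(\mathbf 1_C(y_n)-\mathbf 1_C(x_\gamma)\big)u^{-\theta}\phi\,du\Big|\le\int|\rho_n-u^{-\theta}||\phi|\,du+\int|y_n-x_\gamma||\phi'|\,du\to0 .$$
Since $u^{-\theta}\phi$ can be chosen arbitrarily close to $e^{-u}$ in $L^1$, the proof is complete. ∎

The range of Theorem 3.1 cannot be enlarged.

**Theorem 3.2.** *Let $\gamma\notin[\gamma_*,0)$. Put $\tilde\gamma=\gamma_*$ if $\gamma<\gamma_*$, and $\tilde\gamma=-1/2$ if $\gamma\ge0$. There is $F\in\mathcal D(G_{\tilde\gamma})$, with a density that is continuous and positive on $\{F<1\}$, such that*
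$$H_\beta(M_n)-\tilde\gamma\log n\longrightarrow H_\beta(G_\gamma)\qquad\text{for every }\beta\in(0,\infty),$$
*infinite limits included. Furthermore, if $B$ is any Borel set with $\Pr(M_n\in B)\to1$, then no linear normalization of $T_B(M_n)$ converges weakly to $G_\gamma$.*

*Proof.* Take $F$ from Theorem 2.2, in case (a) or (b). Only the last assertion needs proof.

The Lebesgue measure of $\{u\in[1,2]:V(u/n)\in B\}$ tends to one. So (2.3) and Theorem 2.2(iii) give
$$T_B(V(1/n))-T_B(V(2/n))=n^{\tilde\gamma+o(1)} .$$
The left side is the distance between the quantiles of $T_B(M_n)$ at the levels $e^{-1}$ and $e^{-2}$. Since $T_B$ is nondecreasing, $T_B(M_n)$ is itself the maximum of an independent, identically distributed sample. If it were attracted to $G_\gamma$, Theorems A.2 and A.3 would make this distance $n^{\gamma+o(1)}$. But $\gamma\ne\tilde\gamma$. ∎

In these examples the scale $n^{\tilde\gamma}$ seen by the entropies differs from the scale $n^{\tilde\gamma}d_n$ of weak convergence. Our last result shows what happens when the two scales are required to agree.

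**Theorem 3.3.** *Let $F$ be absolutely continuous, and suppose that $(M_n-b_n)/a_n\Rightarrow G_{\tilde\gamma}$. Let $G$ be a max stable law of the type of $G_\gamma$. Suppose that, with the same constants $a_n$, we have $H_\beta(g_n)\to H_\beta(G)\in\mathbb R$ on a nonempty open interval of orders. Then*
$$\gamma=\tilde\gamma\qquad\text{or}\qquad(\gamma,\tilde\gamma)=(-1,0).$$
*The second alternative occurs. There is a continuous positive density on $\mathbb R$ for which, with suitable $b_n$,*
$$M_n-b_n\Rightarrow\Lambda\qquad\text{and}\qquad H_\beta(M_n)\to H_\beta(\Psi_1)=\frac{\log\beta}{\beta-1}\quad\text{for all }\beta\in(0,\infty),$$
*where the limit is read as $1$ at $\beta=1$.*

*Proof.* After multiplying $a_n$ by a constant, we may assume $(R_\gamma)$. By Theorem A.3, any pair given by Lemma 2.1 has $c(\lambda)=\tilde\theta\log\lambda$. Lemma 2.2 then gives $Y_\theta\overset d=Y_{\tilde\theta}+Z$ with independent summands.

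By (2.3) and Theorem A.3,
$$\int_1^2e^{\ell_n(u)}du\le\frac{V(1/n)-V(2/n)}{a_n}=O(1).$$
Lower semicontinuity under weak convergence gives $\iint_{1<u<2}e^w\,d\mu<\infty$, and hence $\mathbb Ee^Z<\infty$. So $\mathbb Ee^{(1-\beta)Z}$ stays between two positive constants for $0\le\beta\le1$. Consequently $L_\theta$ and $L_{\tilde\theta}$ are finite at the same points of $(0,1]$, and there their ratio is bounded above and away from zero.

We now read off the possibilities from (2.1).

- If $\theta>1$, then $L_\theta(\beta)$ is finite exactly for $\beta>1-1/\theta$.
- If $\theta<1$, then $L_\theta$ is finite on $(0,1]$, and $L_\theta(\beta)\sim\Gamma(1-\theta)\beta^{\theta-1}$ as $\beta\downarrow0$.
- If $\theta=1$, then $L_1$ is finite on $(0,1]$, and $L_1(\beta)\sim\beta^{-1}$ as $\beta\downarrow0$.

It follows that $\theta=\tilde\theta$ or $\{\theta,\tilde\theta\}=\{0,1\}$. The factorization implies $\operatorname{Var}Y_\theta\ge\operatorname{Var}Y_{\tilde\theta}$, while $\operatorname{Var}Y_1=\pi^2/6-1<1=\operatorname{Var}Y_0$. In the second case, therefore, $\theta=0$ and $\tilde\theta=1$.

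For the example, take $F$ from Theorem 2.2 in case (c). Here
$$\mathbb Ee^{(1-\beta)Z}=\frac{L_0(\beta)}{L_1(\beta)}=\frac{\beta^\beta}{\Gamma(1+\beta)}\longrightarrow1\qquad(\beta\downarrow0).$$
Thus $\mathbb Ee^Z=1$ and $d_n\to1$. Parts (i) and (ii) of Theorem 2.2 both hold with scaling constants equal to one, and $G_{-1}$ is a translate of $\Psi_1$. Finally, $V(u/n)-V(1/n)\to-\log u$ shows that $V(0+)=\infty$. Hence $\{F<1\}=\mathbb R$. ∎

## Appendix A

**Theorem A.1** (Curtiss, 1942). If the moment generating functions of a sequence of probability laws converge, on a neighbourhood of zero, to the finite moment generating function of a probability law, then the laws converge weakly to it.

**Theorem A.2** (Bingham, Goldie and Teugels, 1987, Sections 1.5 and 1.9). Suppose that $a_n>0$ and $a_{\lfloor\lambda n\rfloor}/a_n\to\lambda^\gamma$ for all $\lambda>0$. Then $t\mapsto a_{\lfloor t\rfloor}$ is regularly varying with index $\gamma$. In particular, the convergence is locally uniform in $\lambda$, $a_{n+1}/a_n\to1$, and $a_n=n^{\gamma+o(1)}$.

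**Theorem A.3** (de Haan and Ferreira, 2006, Chapter 1 and Appendix B). If $F^n(a_nx+b_n)\to G_\gamma(x)$, then $(a_n)$ is regularly varying with index $\gamma$, and $(F^\leftarrow(e^{-u/n})-b_n)/a_n\to x_\gamma(u)$ for every $u>0$.

**Theorem A.4** (Sato, 1999, Theorems 8.1 and 25.17). Let $k\ge0$ satisfy $\int e^{r|x|}k(x)\,dx<\infty$ for some $r>0$, and let $a\in\mathbb R$. There is an infinitely divisible $Z$, with Lévy measure $x^{-2}k(x)\,dx$, such that for $|s|<r$
$$\log\mathbb Ee^{-sZ}=-as+\int(e^{-sx}-1+sx)\,\frac{k(x)}{x^2}\,dx .$$

**Theorem A.5** (Olver et al., 2010, Chapter 5). For $x>0$,
$$\psi'(x)=\int_0^\infty\frac{te^{-xt}}{1-e^{-t}}\,dt .$$
For fixed $a$, as $x\to\infty$,
$$\psi(x+a)=\log x+\frac{a-1/2}x-\frac{a^2-a+1/6}{2x^2}+O(x^{-3}).$$
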